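# A Short Proof of Parameter-Free Dynamic Regret for Unconstrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rumi, Jacobsen, Cesa-Bianchi and Vitale (2026) showed that an unconstrained linear bandit learner can achieve dynamic regret $\tilde{\mathcal O}(\sqrt{d(1+S_T)T})$ without knowing the number $S_T$ of comparator switches. We prove this from first principles in about a page. The algorithm runs projected gradient descent with several step sizes, rescales each run by a one-line multiplicative update, and plays one random coordinate of the sum. The proof cites no regret bound, gives explicit constants, and has no logarithmic factor on $S_T$. A short additional argument preserves the $\sqrt d$ dependence when the comparators are chosen after the game.

## 1 Introduction

An unconstrained linear bandit problem lasts for $T$ rounds. In round $t$, the learner picks $w_t\in\mathbb R^d$ and the adversary simultaneously picks $\ell_t\in\mathbb R^d$ with $\|\ell_t\|\le G$. The learner pays $\langle \ell_t,w_t\rangle$ and sees only this number. It knows $T$ and $G$. Its *dynamic regret* against $u_1,\dots,u_T\in\mathbb R^d$ is

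$$R_T(u_1,\dots,u_T)=\sum_{t=1}^T\langle \ell_t,w_t-u_t\rangle .$$

As in Rumi et al. (2026), each loss may depend on all earlier rounds, while the comparators are fixed in advance.

A comparator sequence is harder to match when it is large or moves often. We measure this by its *radius*, *path-length* and *number of switches*:

$$M=\max_t\|u_t\|,\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad S_T=\sum_{t=2}^T\mathbb I\{u_t\ne u_{t-1}\}.$$

The learner is told none of these. The main theorem of Rumi et al. provides, for any $\epsilon>0$, a single algorithm such that every comparator sequence satisfies

$$\mathbb E[R_T(u_1,\dots,u_T)]=\tilde{\mathcal O}\Big(\epsilon G+GM\sqrt{d(1+S_T)T}\Big).\tag{1}$$

The display in their theorem suppresses the factor $\sqrt d$ and the term $\epsilon G$. Both appear in their proof, and the former also appears in their abstract.

### 1.1 Our Contributions

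We prove (1) in the same model with a simpler algorithm. Writing $\Lambda=\log(e+MT/\epsilon)$, we obtain

$$\mathbb E[R_T(u_1,\dots,u_T)]\le 2\epsilon G+4GM\sqrt{d(\Lambda+2S_T)T}.$$

The complete argument consists of Proposition 1 and Theorem 2. Two choices keep it short.

First, one number $\eta$ serves both as the step size of a direction and as the betting fraction of its scale. A single grid over $\eta$ then handles the unknown $M$ and the unknown $S_T$ together, and neither component has to be adaptive.

Second, the learner plays one coordinate of its iterate instead of a perturbation of the whole iterate. It thereby observes one coordinate of $\ell_t$ exactly. Apart from a negligible correction, its loss also equals that of the full-information algorithm on every sample path.

### 1.2 Related Works

**Dynamic regret with bandit feedback.** Rumi et al. (2026) sample uniformly among base learners. Each base learner pairs a parameter-free scale learner (Jacobsen and Cutkosky, 2022) with the corralling algorithm of Luo et al. (2022), and the proof imports the guarantees of both.

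The closest work, and the simplest earlier route to (1) that we know, is that of Jacobsen, Baudry, Ito and Cesa-Bianchi (2026). They showed that perturbing along a random basis vector gives bounded unbiased loss estimates, which reduces the problem to full information. We take this overall plan from them. They were also the first to obtain $\sqrt{P_T}$ bounds and to treat adaptive comparators in this setting. Their reduction still needs a parameter-free dynamic regret theorem on $\mathbb R^d$, and that is where most of the work lies.

**Dynamic regret with full information.** Zinkevich (2003) analysed projected gradient descent against moving comparators, and our inequality (4) is his argument. Zhang et al. (2018) tuned the step size with an experts meta-algorithm. On $\mathbb R^d$, Jacobsen and Cutkosky (2022) give two constructions. One is mirror descent with a composite penalty, analysed through a stability lemma involving third derivatives of the regularizer. The other combines a parameter-free scalar learner with a self-tuning dynamic learner on the unit ball. Proposition 1 replaces these constructions with two telescoping sums and two inequalities for the logarithm.

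**Comparator-adaptive methods.** The individual ingredients below are known. Splitting an action into scale and direction is due to Cutkosky and Orabona (2018), and was brought to bandits by van der Hoeven et al. (2020). Deriving regret bounds from wealth follows McMahan and Streeter (2012) and Orabona and Pál (2016). The multiplicative update is the Prod update of Cesa-Bianchi et al. (2007). Adding iterates is due to Cutkosky (2019), and Jacobsen and Cutkosky (2022) apply it to a grid of step sizes. A rate shared between a base learner and its weight also appears in MetaGrad (van Erven and Koolen, 2016). Our contribution is a combination of these ideas that needs no black box.

**Notation.** Norms are Euclidean, $e_1,\dots,e_d$ is the standard basis, and $\Pi(x)=x/\max\{1,\|x\|\}$ is the projection onto the unit ball. We abbreviate the regret to $R_T$. Throughout,

$$\alpha=\frac{\epsilon}{T},\qquad \Lambda=\log\Big(e+\frac M\alpha\Big),\qquad A=M\Lambda+P_T,\qquad B=\sqrt{dTMA}.$$

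## 2 Combining Gradient Descents via Betting

We begin with full information: after producing $x_t$, the learner sees a vector $g_t$ with $\|g_t\|\le d$. The step sizes are

$$\mathcal S=\Big\{\frac{2^k}{T}:k=1,2,\dots\Big\}\cap\Big(0,\frac1{2d}\Big],\qquad\text{so that}\qquad\sum_{\eta\in\mathcal S}\frac{\alpha}{\eta}\le\epsilon.\tag{2}$$

If $\mathcal S$ is empty, sums over it are zero.

> **Algorithm 1: Betting on Gradient Descent**
>
> For each $\eta\in\mathcal S$, set $\beta_1^\eta=0\in\mathbb R^d$ and $v_1^\eta=\alpha$.
>
> For $t=1,\dots,T$, output $x_t=\sum_{\eta\in\mathcal S}v_t^\eta\beta_t^\eta$, receive $g_t$, and for each $\eta\in\mathcal S$ set
> $$\beta_{t+1}^\eta=\Pi(\beta_t^\eta-\eta g_t),\qquad v_{t+1}^\eta=v_t^\eta\big(1-\eta\langle g_t,\beta_t^\eta\rangle\big).$$

One can view $v_t^\eta/\eta$ as the wealth of a gambler who bets on the direction $\beta_t^\eta$. A badly tuned gambler loses at most its initial stake. A well-tuned gambler wins nearly as much as the comparator does.

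**Proposition 1.** *Suppose that $\|g_t\|\le d$ for all $t$, and let $V=\sum_t\|g_t\|^2$. Then Algorithm 1 satisfies $\sum_t\langle g_t,x_t\rangle\le\epsilon$. Moreover, for every $\eta\in\mathcal S$ and every comparator sequence with $M>0$,*

$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\epsilon+\frac A\eta+\frac32\eta MV .$$

*Proof.* Since $|\eta\langle g_t,\beta_t^\eta\rangle|\le\frac12$, every $v_t^\eta$ is positive. The update says that $\langle g_t,v_t^\eta\beta_t^\eta\rangle=(v_t^\eta-v_{t+1}^\eta)/\eta$. Summing over $t$ and $\eta$ and using (2),

$$\sum_t\langle g_t,x_t\rangle\le\epsilon-\sum_{\eta\in\mathcal S}\frac{v_{T+1}^\eta}{\eta}.\tag{3}$$

This proves the first claim.

Now fix $\eta\in\mathcal S$, drop the superscript, and put $z_t=u_t/M$. The point $z_t$ lies in the unit ball, so $\|\beta_{t+1}-z_t\|^2\le\|\beta_t-\eta g_t-z_t\|^2$. Expanding the squares gives

$$\eta\langle g_t,\beta_t-z_t\rangle\le\tfrac12\|\beta_t\|^2-\tfrac12\|\beta_{t+1}\|^2+\langle\beta_{t+1}-\beta_t,z_t\rangle+\tfrac12\eta^2\|g_t\|^2 .$$

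Summing over $t$, with $\beta_1=0$ and $\|\beta_t\|\le1$,

$$\eta\sum_t\langle g_t,\beta_t-z_t\rangle\le\langle\beta_{T+1},z_T\rangle+\sum_{t=2}^T\langle\beta_t,z_{t-1}-z_t\rangle+\frac{\eta^2V}2\le1+\frac{P_T}M+\frac{\eta^2V}2.\tag{4}$$

For the scale, apply $-r\le\log(1-r)+r^2$, valid for $|r|\le\frac12$, to each $r=\eta\langle g_t,\beta_t\rangle$. Then apply $\log y\le y-1$ to $y=v_{T+1}/M$:

$$-\eta\sum_t\langle g_t,\beta_t\rangle\le\log\frac{v_{T+1}}{\alpha}+\eta^2V\le\frac{v_{T+1}}M-1+\Lambda+\eta^2V.\tag{5}$$

Adding (4) and (5) and multiplying by $M/\eta$ yields

$$-\sum_t\langle g_t,u_t\rangle\le\frac{v_{T+1}}\eta+\frac A\eta+\frac32\eta MV.$$

Adding (3) cancels $v_{T+1}/\eta$ and proves the second claim. ∎

## 3 Linear Bandits

Dividing all observations by $G$ reduces the problem to $G=1$, and we state the algorithm in these units. Because actions are unconstrained, the learner can play a single coordinate of $x_t$, inflated by a factor $d$.

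> **Algorithm 2: Playing One Coordinate**
>
> For $t=1,\dots,T$:
> 1. Get $x_t$ from Algorithm 1 and draw a fresh uniform index $I_t\in\{1,\dots,d\}$.
> 2. Let $c_t=d\,x_{t,I_t}$ if this is nonzero, and $c_t=\alpha$ otherwise.
> 3. Play $w_t=c_te_{I_t}$, and divide the observed loss by $c_t$ to recover $\ell_{t,I_t}$.
> 4. Send $g_t=d\,\ell_{t,I_t}e_{I_t}$ to Algorithm 1.

**Theorem 2.** *For any $\epsilon>0$, any adaptively chosen losses with $\|\ell_t\|\le G$, and any fixed $u_1,\dots,u_T\in\mathbb R^d$, Algorithm 2 satisfies*

$$\mathbb E[R_T]\le2\epsilon G+4G\sqrt{d(M^2\Lambda+MP_T)T}\le2\epsilon G+4GM\sqrt{d(\Lambda+2S_T)T}.$$

*Proof.* The second inequality follows from $P_T\le2MS_T$. For the first, take $G=1$, so that the claim is $\mathbb E[R_T]\le2\epsilon+4B$.

Let $\mathbb E_t$ denote expectation given $\ell_t$ and all earlier rounds. Under this conditioning $I_t$ is uniform, so the definitions give

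$$\langle\ell_t,w_t\rangle\le\langle g_t,x_t\rangle+\alpha,\qquad\|g_t\|\le d,\qquad\mathbb E_t[g_t]=\ell_t,\qquad\mathbb E_t\|g_t\|^2=d\|\ell_t\|^2\le d.\tag{6}$$

By (6) and the first claim of Proposition 1, the learner's total loss is always at most $2\epsilon$. Hence

$$R_T\le2\epsilon+MT.\tag{7}$$

This proves the theorem when $MT\le2B$, which includes the case $M=0$.

Otherwise, $\eta_*=A/B=B/(MdT)$ is less than $1/(2d)$. Since $A\ge M$, we have $1/(dT)\le\eta_*^2\le\eta_*/(2d)$, and so $\eta_*\ge2/T$. Thus $\mathcal S$ contains some $\eta\in(\eta_*/2,\eta_*]$, and this $\eta$ satisfies

$$A/\eta\le2B,\qquad\eta MdT\le B.\tag{8}$$

The comparators are fixed, so $\eta$ is deterministic and $\mathbb E\langle g_t,u_t\rangle=\mathbb E\langle\ell_t,u_t\rangle$. Combining (6), Proposition 1 and (8),

$$\mathbb E[R_T]\le\epsilon+\mathbb E\sum_t\langle g_t,x_t-u_t\rangle\le2\epsilon+\frac A\eta+\frac32\eta MdT\le2\epsilon+4B.\qquad∎$$

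This completes the proof of (1).

### 3.1 On Removing Obliviousness

Rumi et al. (2026) conjectured that the comparators need not be fixed in advance. Jacobsen et al. (2026) confirmed this with an extra factor $\sqrt d$ in the expected regret, and asked whether that factor is necessary. Proposition 1 shows that it is not, for bounds stated in terms of $G$ and $T$. Like them, we use the ghost-iterate device of Nemirovski et al. (2009). The added step is to control $V$ through an exponential moment. Theorem 2 does not rely on this subsection.

**Proposition 3.** *Even if $u_1,\dots,u_T$ depend on the entire game, Algorithm 2 satisfies*

$$\mathbb E[R_T]\le4\epsilon G+13G\,\mathbb E\sqrt{d(M^2\Lambda+MP_T)T}.$$

*Proof.* Take $G=1$ and let $h_t=\ell_t-g_t$. This is $\ell_t$ with one coordinate multiplied by $1-d$, so $\|h_t\|\le d$ and $\|h_t\|^2\le1+\|g_t\|^2$. Let $y_t$ be the outputs of a second copy of Algorithm 1 run on $h_1,\dots,h_T$, and define

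$$Y=\sum_t\langle h_t,y_t\rangle,\qquad Z=\exp\Big(\frac V{d^2}-\frac{2T}d\Big).$$

Proposition 1 gives $Y\le\epsilon$. Also $\mathbb E[Y]=0$, because $\mathbb E_t[h_t]=0$ and $y_t$ is bounded and determined by earlier rounds. Since $e^r\le1+2r$ on $[0,1]$, (6) gives $\mathbb E_t\exp(\|g_t\|^2/d^2)\le e^{2/d}$, and hence $\mathbb E[Z]\le1$. It therefore suffices to show that, on every sample path and for every comparator sequence,

$$R_T+Y\le3\epsilon+\epsilon Z+13B.\tag{9}$$

If $MT\le2B$, this follows from (7). Otherwise choose $\eta\in\mathcal S$ satisfying (8). Using (6) and applying Proposition 1 to both copies,

$$R_T+Y\le\epsilon+\sum_t\langle g_t,x_t-u_t\rangle+\sum_t\langle h_t,y_t-u_t\rangle\le3\epsilon+\frac{2A}\eta+\frac32\eta MT+3\eta MV.$$

The inequality $\log y\le y$ at $y=\alpha Z/M$ gives $M\log Z\le\alpha Z+A$. Since $\eta d^2\le1/(4\eta)$,

$$\eta MV=2\eta MdT+\eta d^2M\log Z\le2\eta MdT+\frac{\alpha Z+A}{4\eta}.$$

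Substituting this and using $\alpha/\eta\le\epsilon$,

$$R_T+Y\le3\epsilon+\epsilon Z+\frac{11}4\cdot\frac A\eta+\frac{15}2\eta MdT.$$

Now (8) gives (9). ∎

## 4 Discussion

The proof avoids a meta-algorithm because the final wealth of the well-tuned gambler appears twice with opposite signs. It is subtracted from the learner's loss in (3), and it bounds the comparator's gain through (4) and (5). The gamblers never need to be compared with one another.

Since $|\mathcal S|\le\log_2T$, each round takes $\mathcal O(d\log T)$ arithmetic operations, which is the running time that Rumi et al. (2026) asked for. The learner's total loss is also at most $2\epsilon G$ on every sample path.

The method depends on the absence of constraints, since it inflates the played coordinate by $d$ and lets the scales grow freely. It also does not recover the finer bounds of Jacobsen et al. (2026), which adapt to each individual norm $\|u_t\|$.
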